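\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\USVT}{\mathrm{USVT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Network online change point localisation:\\ a short proof by node sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Madrid Padilla, Wang and Rinaldo proposed a polynomial-time procedure for monitoring a sequence of sparse Bernoulli networks. Their main theorem bounds its false alarm probability by $\alpha$ and gives
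\[
\mbox{detection delay}\lesssim \max\left\{1,\ \frac{r\log(\Delta/\alpha)}{\kappa_0^2n\rho}\right\},
\]
for networks with $n$ nodes and edge probabilities at most $\rho$, and a change of rank $r$ and normalised size $\kappa_0$ after time $\Delta$. We give a short, self-contained proof, for the same procedure and thresholds, over the whole range $n\rho\ge\log(n)$. The main difficulty is an operator norm bound for sparse noise, which the original proof imports. We obtain it by comparing the noise, term by term, with a dense matrix restricted to a random set of nodes. The only concentration result we use is Hoeffding's inequality for scalar sums.
\end{abstract}

\section{Introduction}\label{sec-intro}

Suppose that independent adjacency matrices $A(1),A(2),\ldots$ on a fixed set of $n$ nodes arrive one at a time, and that their common mean may switch to a new value after an unknown time $\Delta$. An online procedure should stop soon after the switch, and should be unlikely ever to stop if there is none. Monitoring communication, trading or contact networks leads to problems of this kind.

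Sequential detection by cumulative sums (CUSUM) goes back to \citet{page}. For sparse networks, \citet{wang} studied the offline problem and \citet{yu} the online one. The procedure of \citet{yu} estimates the direction of the change from one sample, by the universal singular value thresholding (USVT) of \citet{chatterjee}, and tests in that direction with a second sample. Their Theorem~1, which controls both false alarms and the delay, is the subject of this paper.

That theorem rests on the fact that the noise in a network CUSUM statistic has operator norm of order $\sqrt{n\rho}$, with a sub-Gaussian upper tail. The two quickest tools fall short of this: Hoeffding's inequality on a net gives $\sqrt n$, and the matrix Bernstein inequality gives $\sqrt{n\rho\log(n)}$. Our observation is the following. In the expansion of a power of the noise matrix, sparsity contributes a factor of order $\rho$ each time a walk reaches a new node. The same factor appears if we take a \emph{dense} matrix and keep each node with probability of order $\rho$. About $n\rho$ nodes remain, and on those the net argument gives the right order.

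\subsection{List of contributions}

\begin{itemize}
\item We prove the operator norm bound from scratch in Lemma~\ref{lem-op}, with the exact tail exponent that the thresholds require. The proof uses no symmetrisation, no counting of walks, no Gaussian process theory and no concentration inequality for convex functions.
\item We deduce the main theorem of \citet{yu} by examining a single window after the change. The Bernstein inequality and the USVT oracle inequality of the original argument are not needed.
\item The same proof allows the product $n\rho\log(\Delta/\alpha)$ in the delay to be replaced by the sum $n\rho+\log(\Delta/\alpha)$, and it covers the average run length variant.
\end{itemize}

We write $\|M\|_{\op}$, $\|M\|_{\F}$ and $\|M\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry of a matrix $M$, and $(M,N)=\tr(M^\top N)$. For vectors, $\|\cdot\|$ is the Euclidean norm.

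\section{Methods}\label{sec-methods}

The model and the procedure in this section are those of \citet{yu}.

\begin{definition}[Bernoulli networks]
A Bernoulli network with mean $\Theta$ is a symmetric random $n\times n$ matrix $A$ whose entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $\Theta_{ij}$. Networks without self-loops are the case $\Theta_{ii}=0$.
\end{definition}

\begin{definition}[CUSUM]
For a matrix sequence $\{A(l)\}$ and integers $1\le s<t$, put
\[
\widehat A_{s,t}=\sqrt{\frac{s(t-s)}{t}}\left\{\frac1s\sum_{l=1}^sA(l)-\frac1{t-s}\sum_{l=s+1}^tA(l)\right\}.
\]
This has the form $\sum_{l=1}^tw_lA(l)$ with $\sum_lw_l=0$ and $\sum_lw_l^2=1$.
\end{definition}

\begin{definition}[USVT]
For a symmetric matrix with spectral decomposition $Y=\sum_i\lambda_iv_iv_i^\top$, the matrix $\USVT(Y,\tau_1,\tau_2)$ is obtained from $\sum_{i:|\lambda_i|\ge\tau_1}\lambda_iv_iv_i^\top$ by moving each entry to the nearest point of $[-\tau_2,\tau_2]$.
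\end{definition}

The procedure takes two sequences $\{A(t)\}$ and $\{B(t)\}$, a level $\alpha\in(0,1)$, and the thresholds
\begin{equation}\label{eq-tuning}
b_t=C_1\sqrt{\rho\log(t/\alpha)},\quad
\tau_t=C\sqrt{n\rho}+\sqrt{2\log\frac{t(t+1)\log_2(t)}{\alpha}},\quad
\tau'_{s,t}=\rho\sqrt{\frac{s(t-s)}t}.
\end{equation}
At time $t\ge2$ it computes $\widetilde B_{s,t}=\USVT(\widehat B_{s,t},\tau_t,\tau'_{s,t})$ for each $s$ in the grid
\[
\mathcal S(t)=\{t-h:\ h\in\{1,2,4,\ldots\},\ 2h\le t\},
\]
which has $\lfloor\log_2(t)\rfloor$ points. Its output $\widehat t$ is the first $t$ at which some $s\in\mathcal S(t)$ satisfies
\begin{equation}\label{eq-rule}
\|\widetilde B_{s,t}\|_{\F}>C\sqrt{\log(t/\alpha)}\quad\mbox{and}\quad
\bigl(\widehat A_{s,t},\,\widetilde B_{s,t}/\|\widetilde B_{s,t}\|_{\F}\bigr)>b_t,
\end{equation}
with $\widehat t=\infty$ if this never happens. This is Algorithm~2 of \citet{yu}, with the indices as in their displayed stopping criterion and in their proof.

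\section{Theory}\label{sec-theory}

Section~\ref{sec-assump} gives the assumptions, Section~\ref{sec-main} the results, and Section~\ref{sec-comp} the relation to earlier arguments. The proofs are in the Appendices.

\subsection{Assumptions}\label{sec-assump}

\begin{assumption}\label{as-model}
The matrices $A(1),B(1),A(2),B(2),\ldots$ are independent Bernoulli networks on $n\ge2$ nodes, with $\E A(t)=\E B(t)=\Theta(t)$. The sparsity $\rho=\sup_t\|\Theta(t)\|_\infty$ satisfies $n\rho\ge\log(n)$.
\end{assumption}

\begin{assumption}[One change point]\label{as-change}
For an integer $\Delta\ge1$, we have $\Theta(t)=\Theta_1$ when $t\le\Delta$ and $\Theta(t)=\Theta_2\ne\Theta_1$ when $t>\Delta$. Write
\[
\kappa=\|\Theta_1-\Theta_2\|_{\F},\qquad\kappa_0=\kappa/(n\rho),\qquad r=\rank(\Theta_1-\Theta_2).
\]
\end{assumption}

\begin{assumption}[No change point]\label{as-null}
The mean $\Theta(t)$ does not depend on $t$.
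\end{assumption}

\subsection{Main results}\label{sec-main}

Fix any absolute constants $C\ge23$ and $C_1>0$, and let
\[
K=C+C_1+7,\qquad C_d=16C^2K^2,\qquad C_{\mathrm{SNR}}\ge C_d.
\]
This includes the choice $C>32\cdot2^{1/4}e^2$ made by \citet{yu}.

\begin{theorem}[\citealp{yu}, Theorem~1]\label{thm-main}
Let $\alpha\in(0,1)$, let Assumption~\ref{as-model} hold, and define $\widehat t$ by \eqref{eq-tuning} and \eqref{eq-rule}.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as-null}, $\Pb(\widehat t=\infty)>1-\alpha$.
\item[(ii)] Under Assumption~\ref{as-change}, put
\[
D=\frac{rn\rho\log(\Delta/\alpha)}{\kappa^2}=\frac{r\log(\Delta/\alpha)}{\kappa_0^2n\rho}.
\]
If $\Delta>C_{\mathrm{SNR}}D$ and $\Delta/\alpha\ge2$, then
\[
\Pb\bigl(0<\widehat t-\Delta<\max\{2,\,C_dD\}\bigr)>1-\alpha.
\]
\end{itemize}
\end{theorem}

The inequality $\Delta>C_{\mathrm{SNR}}D$ is the original signal-to-noise condition $\Delta\kappa_0^2n\rho>C_{\mathrm{SNR}}r\log(\Delta/\alpha)$.

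\begin{remark}
The original statement has $C_dD$ in place of $\max\{2,C_dD\}$, and the conditions $n\ge2$ and $\Delta/\alpha\ge2$ appear only in its proof. If $C_dD>1$, the two events coincide because the delay is an integer, and $\Delta/\alpha\ge2$ is automatic because $\Delta>C_dD$. If $C_dD\le1$, the original event is empty, and Theorem~\ref{thm-main} gives the smallest possible delay, namely one. This case does occur: a change from the empty graph to a balanced complete bipartite graph has $D=4\log(\Delta/\alpha)/n$.
\end{remark}

\begin{remark}\label{rem-sum}
Part (ii) also holds with $D$ replaced, in both the hypothesis and the conclusion, by
\[
D'=r\{n\rho+\log(\Delta/\alpha)\}/\kappa^2.
\]
We have $D'\le3D$, and $D'$ is of smaller order than $D$ when $n\rho$ and $\Delta/\alpha$ both diverge.
\end{remark}

The next result is Corollary~2 of \citet{yu}, with the same adjustment for a delay of one.

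\begin{corollary}\label{cor-arl}
Let Assumption~\ref{as-model} hold and let $\gamma\ge2$ be an integer. Replace $\log(t/\alpha)$ by $\log(\gamma)$ in $b_t$ and in \eqref{eq-rule}, and take $\tau_t=C\sqrt{n\rho}+\sqrt{2\log\{2\gamma(\gamma+1)\log_2(\gamma+1)\}}$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as-null}, $\E(\widehat t)\ge\gamma$.
\item[(ii)] Under Assumption~\ref{as-change}, put $D=rn\rho\log(\gamma)/\kappa^2$. If $\gamma\ge\Delta>C_{\mathrm{SNR}}D$, then
\[
\Pb\bigl(0<\widehat t-\Delta<\max\{2,\,C_dD\}\bigr)>1-1/\gamma.
\]
\end{itemize}
\end{corollary}

\subsection{Comparisons with existing work}\label{sec-comp}

The overall plan is due to \citet{yu}: take a union bound over the grid, note that USVT returns zero before the change, and use a dyadic window starting at $\Delta$. Their proof imports three results.
\begin{itemize}
\item[(1)] The operator norm bound is Lemma~S.6 of \citet{wang}. Here it is proved in full, as Lemma~\ref{lem-op}.
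\item[(2)] The USVT error is controlled by the oracle inequality in Lemma~1 of \citet{xu}. Since the signal has exactly rank $r$, the rank count in Lemma~\ref{lem-usvt} suffices. That argument is standard in low-rank estimation, and we claim no novelty for it.
\item[(3)] The second sample is handled by a Bernstein inequality, Lemma~S.2 of \citet{wang}. This requires bounds on the CUSUM weights and on the entries of the estimated direction, and brings the noise below $b_t$. We only bring the noise below the signal, for which Hoeffding's inequality is enough.
\end{itemize}
In addition, the single line \eqref{eq-score} replaces their computation of the angle between the true and estimated directions.

The usual route to a bound like Lemma~\ref{lem-op} is to symmetrise, apply the expectation bound of \citet{bvh}, and finish with a Talagrand-type inequality; see \citet{lmz} for a single adjacency matrix. The bound of \citet{bvh} is in turn proved by sorting closed walks by shape, comparing with a Gaussian matrix whose dimension depends on the order of the moment, and applying Slepian's lemma and Gaussian concentration. Another route separates light and heavy pairs of coordinates, as in \citet{fo}.

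We take from \citet[Proposition~2.1]{bvh} the idea of comparing a sparse matrix with a smaller dense one. Avoiding symmetrisation by a suitable law for the comparison entries is also known; see \citet[Theorem~4.8]{lvhy}, and \citet[Lemma~3.1]{geng} for a similar domination of moments. For Gaussian entries, \citet{brvh} give a comparison in which the dimension does not depend on the moment. \citet{meller}, extending an argument of Fang, reduces trace moments to net bounds on principal submatrices by means of orthogonal polynomials.

The step we have not seen elsewhere is to choose the smaller matrix by sampling nodes. Each walk is then compared with itself, so nothing has to be counted. One random submatrix serves for all moments, so summing the exponential series gives the tail directly. The results just cited allow general variance profiles, and several have sharp leading constants. Lemma~\ref{lem-op} has neither feature, and Theorem~\ref{thm-main} needs neither.

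\section{Discussions}

Sparsity enters the probabilistic part of the proof only through the scalar inequality \eqref{eq-moment}. The condition $n\rho\ge\log(n)$ then pays for the $n$ diagonal entries of a trace. We have made no attempt to optimise constants. The minimax lower bound and the NP-hard procedure in \citet{yu} are separate results, which we neither use nor reprove.

\appendix
\section*{Appendices}

Appendix~\ref{sec-lemmas} proves two lemmas, and Appendix~\ref{sec-proofs} deduces the results of Section~\ref{sec-main}.

\section{Network change point lemmas}\label{sec-lemmas}

We use two textbook facts.

\medskip\noindent\textbf{Hoeffding's inequality} \citep[Theorem~2]{hoeffding}. A sum $S$ of independent centred variables, lying in intervals of lengths $c_j$, satisfies $\Pb(|S|\ge y)\le2\exp(-2y^2/\sum_jc_j^2)$ for $y>0$. In particular, let $W(1),\ldots,W(t)$ be symmetric matrices whose entries on and above the diagonal are all independent and centred, each lying in an interval of length $R$. If $\sum_lw_l^2=1$ and $U$ is a fixed symmetric matrix with $\|U\|_{\F}\le1$, then
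\begin{equation}\label{eq-hoeffding}
\Pb\Bigl\{\Bigl|\Bigl(\sum_lw_lW(l),\,U\Bigr)\Bigr|\ge y\Bigr\}\le2e^{-y^2/R^2},
\end{equation}
because the squared coefficients of the independent entries sum to $\sum_iU_{ii}^2+4\sum_{i<j}U_{ij}^2\le2$.

\medskip\noindent\textbf{Nets} \citep[Chapter~4]{vershynin}. There is a set $\mathcal N$ of at most $41^m$ unit vectors in $\mathbb R^m$ such that every symmetric $m\times m$ matrix $Z$ satisfies
\begin{equation}\label{eq-net}
\max_{x\in\mathcal N}|x^\top Zx|\ge0.9\,\|Z\|_{\op}.
\end{equation}
Indeed, a maximal $1/20$-separated subset of the sphere has at most $41^m$ points by comparison of volumes. Each unit vector $v$ is within $1/20$ of some $x$ in it, and then $|v^\top Zv-x^\top Zx|=|(v-x)^\top Z(v+x)|\le\|Z\|_{\op}/10$.

\begin{lemma}\label{lem-op}
Under Assumption~\ref{as-model}, let $X=\sum_{l=1}^tw_l\{B(l)-\Theta(l)\}$, where $\sum_lw_l^2=1$. Then $\E\exp(\|X\|_{\op}^2/2)\le e^{254n\rho}$. Consequently, for $C\ge23$ and $\varepsilon\ge0$,
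\begin{equation}\label{eq-tail}
\Pb\bigl(\|X\|_{\op}\ge C\sqrt{n\rho}+\varepsilon\bigr)\le e^{-\varepsilon^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1 - One entry.} Put $q=\min\{6\rho,1\}$. Let $\eta$ equal $1$ with probability $1/5$ and $-1/4$ otherwise. If $\xi$ is Bernoulli with mean $\theta\le\rho$, then
\begin{equation}\label{eq-moment}
|\E(\xi-\theta)^m|\le q\,\E\eta^m\qquad\mbox{for all integers }m\ge1.
\end{equation}
For $m=1$ both sides vanish. For $m=2$ we have $\sigma^2=\theta(1-\theta)\le\min\{\rho,1/4\}$ and $\E\eta^2=1/4$. For $m\ge3$ the left side is at most $\E|\xi-\theta|^3=\sigma^2(1-2\sigma^2)\le\min\{\rho,1/8\}$, while $\E\eta^m\ge\E\eta^3=3/16$.

\medskip\noindent\textbf{Step 2 - Sampling nodes.} Let $\eta(1),\ldots,\eta(t)$ be symmetric $n\times n$ matrices whose entries on and above the diagonal are independent copies of $\eta$, and put $Z=\sum_l|w_l|\eta(l)$. Fix a node $i$. Independently of these matrices, form a set $V$ containing $i$, and containing each other node independently with probability $q$. Let $Z_V$ be the principal submatrix of $Z$ on $V$. We claim that, for every integer $k\ge1$,
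\begin{equation}\label{eq-compare}
\E(X^k)_{ii}\le\E\{(Z_V)^k\}_{ii}\le\E\|Z_V\|_{\op}^k.
\end{equation}
Only the first inequality needs proof. Expand both of its sides over closed walks $i=i_0,i_1,\ldots,i_k=i$ in $\{1,\ldots,n\}$ and times $l_1,\ldots,l_k$. Consider a term whose walk visits $v$ nodes other than $i$. The first visit to each of them uses a new edge, so the term involves at least $v$ distinct independent entries. Applying \eqref{eq-moment} to each distinct entry, and using $q\le1$ and $\E\eta^m\ge0$, gives
\[
\E\prod_{a=1}^kw_{l_a}\{B(l_a)-\Theta(l_a)\}_{i_{a-1}i_a}
\le q^v\,\E\prod_{a=1}^k|w_{l_a}|\,\eta_{i_{a-1}i_a}(l_a).
\]
Now $q^v$ is the probability that the walk lies in $V$. The right side is therefore the corresponding term of $\E\{(Z_V)^k\}_{ii}$, which proves \eqref{eq-compare}.

\medskip\noindent\textbf{Step 3 - The dense matrix.} Condition on $V$. By \eqref{eq-net}, and by \eqref{eq-hoeffding} with $U=xx^\top$ and $R=5/4$,
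\[
\Pb(\|Z_V\|_{\op}\ge y\mid V)\le2\cdot41^{|V|}e^{-(0.72y)^2}\le2\cdot41^{|V|}e^{-0.51y^2}.
\]
Since $\E\,41^{|V|}=41(1+40q)^{n-1}\le41e^{240n\rho}$, integrating the tail gives
\[
\E e^{\|Z_V\|_{\op}^2/2}\le1+41e^{240n\rho}\int_0^\infty2ye^{-0.01y^2}\,dy\le4101\,e^{240n\rho}.
\]
This holds for each of the $n$ choices of $i$. Summing \eqref{eq-compare} over even powers, we obtain
\[
\E e^{\|X\|_{\op}^2/2}\le\E\tr e^{X^2/2}
=\sum_{i=1}^n\sum_{p\ge0}\frac{\E(X^{2p})_{ii}}{2^pp!}
\le4101\,n\,e^{240n\rho}\le e^{254n\rho},
\]
as $4101n\le n^{14}\le e^{14n\rho}$. Markov's inequality yields \eqref{eq-tail}, because $(C\sqrt{n\rho}+\varepsilon)^2/2\ge254n\rho+\varepsilon^2/2$.
\end{proof}

\begin{lemma}\label{lem-usvt}
Let $Y$ and $M$ be symmetric, with $\|Y-M\|_{\op}<\tau_1$ and $\|M\|_\infty\le\tau_2$. Then
\[
\|\USVT(Y,\tau_1,\tau_2)-M\|_{\F}\le3\tau_1\sqrt{\rank(M)}.
\]
\end{lemma}

\begin{proof}
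Let $H$ be the thresholded matrix before its entries are clipped. A nonzero $x$ in the range of $H$ has $\|Yx\|\ge\tau_1\|x\|>\|(Y-M)x\|$, so $Mx\ne0$. Hence $\rank(H)\le\rank(M)$. Thus $H-M$ has rank at most $2\rank(M)$ and operator norm at most $\|H-Y\|_{\op}+\|Y-M\|_{\op}\le2\tau_1$, giving $\|H-M\|_{\F}^2\le8\tau_1^2\rank(M)$. Clipping moves no entry further from the corresponding entry of $M$.
\end{proof}

\section{Proofs of main results}\label{sec-proofs}

\begin{proof}[Proof of Theorem~\ref{thm-main} and Remark~\ref{rem-sum}]
\textbf{Step 1 - No false alarm.} Let $\mathcal E$ be the event that $\|\widehat B_{s,t}-\widehat\Theta_{s,t}\|_{\op}<\tau_t$ for all $t\ge2$ and $s\in\mathcal S(t)$. By \eqref{eq-tail} and $|\mathcal S(t)|\le\log_2(t)$,
\[
\Pb(\mathcal E^c)\le\sum_{t\ge2}\frac{\alpha}{t(t+1)}=\frac\alpha2.
\]
If $\Theta(1)=\cdots=\Theta(t)$, then $\widehat\Theta_{s,t}=0$. On $\mathcal E$ no eigenvalue is then retained, so $\widetilde B_{s,t}=0$ and \eqref{eq-rule} fails. This proves (i), and shows in (ii) that $\widehat t>\Delta$ on $\mathcal E$.

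\medskip\noindent\textbf{Step 2 - One window.} Let $h$ be the smallest element of $\{1,2,4,\ldots\}$ with $h\ge C_dD/2$, and fix $t=\Delta+h$. Either $h=1$ or $h<C_dD<\Delta$. Hence $h<\max\{2,C_dD\}$ and $h\le\Delta$, so $\Delta\in\mathcal S(t)$. It suffices to verify \eqref{eq-rule} at the pair $(\Delta,t)$.

Write $L=\log(\Delta/\alpha)$. Since $t\le2\Delta$ and $\Delta/\alpha\ge2$, we have $t(t+1)\log_2(t)/\alpha\le t^3/\alpha\le e^{6L}$. As $n\rho$ and $L$ are both at least $\log(2)$,
\begin{equation}\label{eq-tau}
\tau_t\le C\sqrt{n\rho}+\sqrt{12L}\le2C\sqrt{\min\{n\rho L,\ n\rho+L\}}.
\end{equation}
Thus $r\tau_t^2\le4C^2\kappa^2D$. This is the only use of the formula for $D$, and it holds for $D'$ as well. The signal
\[
M=\widehat\Theta_{\Delta,t}=\sqrt{\Delta h/t}\,(\Theta_1-\Theta_2)
\]
therefore has rank $r$, satisfies $\|M\|_\infty\le\tau'_{\Delta,t}$, and obeys
\[
\|M\|_{\F}^2\ge\kappa^2h/2\ge\kappa^2C_dD/4\ge K^2r\tau_t^2.
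\]

\medskip\noindent\textbf{Step 3 - The alarm.} Drop the subscripts $(\Delta,t)$. Put $U=\widetilde B/\|\widetilde B\|_{\F}$, with $U=0$ if $\widetilde B=0$. Since $U$ is independent of $\widehat A$, we may condition on it and apply \eqref{eq-hoeffding} with $R=1$:
\[
\Pb\{|(\widehat A-M,U)|\ge\tau_t\}\le2e^{-\tau_t^2}\le2(\alpha/6)^2<\alpha/2.
\]
So, with probability greater than $1-\alpha$, both $\mathcal E$ and $|(\widehat A-M,U)|<\tau_t$ hold. In that case Lemma~\ref{lem-usvt} gives $\|\widetilde B-M\|_{\F}\le3\sqrt r\,\tau_t$. It follows that $\|\widetilde B\|_{\F}\ge(K-3)\sqrt r\,\tau_t>C\tau_t$, and that
\begin{equation}\label{eq-score}
(\widehat A,U)=\|\widetilde B\|_{\F}+(M-\widetilde B,U)+(\widehat A-M,U)\ge(K-7)\sqrt r\,\tau_t>C_1\tau_t.
\end{equation}
As $\tau_t\ge\sqrt{\log(t/\alpha)}$ and $\rho\le1$, both conditions in \eqref{eq-rule} hold. Hence $\Delta<\widehat t\le\Delta+h$.
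\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-arl}]
Define $\mathcal E$ using only the grid pairs with $t\le\gamma$ and, in part (ii), the pair $(\Delta,\Delta+h)$ from Step~2 above. There are at most $\gamma\log_2(\gamma+1)$ such pairs, so \eqref{eq-tail} gives $\Pb(\mathcal E^c)\le1/\{2(\gamma+1)\}$.

In (i), $\widehat t\ge\gamma+1$ on $\mathcal E$, so $\E(\widehat t)\ge(\gamma+1)\Pb(\mathcal E)\ge\gamma$.

In (ii), $\widehat t>\Delta$ on $\mathcal E$, because $\Delta\le\gamma$. Since $2\gamma\le2\gamma(\gamma+1)\log_2(\gamma+1)\le\gamma^6$, inequality \eqref{eq-tau} holds with $L=\log(\gamma)$, and we have $\tau_t\ge\sqrt{\log(\gamma)}$ and $2e^{-\tau_t^2}<1/(2\gamma)$. Steps~2 and~3 now apply, with total failure probability less than $1/\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bandeira and van Handel(2016)]{bvh}
Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} \textbf{44}, 2479--2506.

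\bibitem[Brailovskaya and van Handel(2024)]{brvh}
Brailovskaya, T. and van Handel, R. (2024). Extremal random matrices with independent entries and matrix superconcentration inequalities. arXiv:2401.06284.

\bibitem[Chatterjee(2015)]{chatterjee}
Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} \textbf{43}, 177--214.

\bibitem[Feige and Ofek(2005)]{fo}
Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} \textbf{27}, 251--275.

\bibitem[Geng et~al.(2026)]{geng}
Geng, R., He, Z., Liu, D.-Z. and Zou, G. (2026). BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.

\bibitem[Lata{\l}a et~al.(2018)]{lvhy}
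Lata{\l}a, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} \textbf{214}, 1031--1080.

\bibitem[Lugosi et~al.(2018)]{lmz}
Lugosi, G., Mendelson, S. and Zhivotovskiy, N. (2018). Concentration of the spectral norm of Erd\H{o}s--R\'enyi random graphs. arXiv:1801.02157.

\bibitem[Meller(2026)]{meller}
Meller, R. (2026). Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

\bibitem[Page(1954)]{page}
Page, E.~S. (1954). Continuous inspection schemes. \emph{Biometrika} \textbf{41}, 100--115.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et~al.(2018)]{wang}
Wang, D., Yu, Y. and Rinaldo, A. (2018). Optimal change point detection and localization in sparse dynamic networks. arXiv:1809.09602. Lemma numbers are as quoted by Yu et al.\ (2021).

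\bibitem[Xu(2017)]{xu}
Xu, J. (2017). Rates of convergence of spectral methods for graphon estimation. arXiv:1709.03183.

\bibitem[Yu et~al.(2021)]{yu}
Yu, Y., Madrid Padilla, O.~H., Wang, D. and Rinaldo, A. (2021). Optimal network online change point localisation. arXiv:2101.05477.

\end{thebibliography}
\end{document}
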